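# Gradient Noise Selects the Learned Temperature in Extremal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiple instance learning model of Levien and GrandPre, a softmax with learnable sharpness is fitted to the maxima of Gaussian bags of $n\approx e^{\alpha d}$ instances in dimension $d$. In the high-temperature retrieval phase, the limiting gradient flow stalls on a curve of fixed points whose overlap $u$ with the target is less than one. We determine what happens afterwards, as $d\to\infty$, for every start whose limiting trajectory converges to this curve within the phase. On a fixed dataset with at least one positive and two negative bags, and with a small constant step, full-batch descent stays stalled for exponentially many steps. Single-bag stochastic descent on the same data reaches overlap $1-\epsilon$ in $O(d^2)$ steps. With fresh batches of size $B$ and a polynomially small or smaller step $\eta$, where $\eta/B=n^{-\theta}$, the overlap settles at $\sqrt{1+\theta}-\sqrt\theta$ for $\theta\le 1/3$ and at $\sqrt{(1-\theta)/2}$ for $\theta\ge1/3$, as long as this point lies in the retrieval phase. At lower noise, training is pinned to the retrieval transition. Population gradient flow drifts to an explicit point on that transition, however close to one its initial overlap was.

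---

*Introduction.—* In multiple instance learning (MIL), a label is attached to a bag of instances, although a single instance may be responsible for it [1]. A common approach pools the instance scores with a softmax and lets training decide how sharp the softmax should be [2,3].

Levien and GrandPre [4] analyzed a minimal version of this procedure for exponentially large bags. Their limiting gradient flow has a freezing transition, inherited from the random energy model (REM), and a retrieval transition. In the high-temperature retrieval (HR) phase, the softmax already singles out the planted instance of each positive bag. Even so, the flow stalls before finding the target direction, because a whole curve of parameters fits the labels to leading order.

We show that finite-size training moves along this curve under two opposing forces. The labels of negative bags have Gumbel fluctuations which a high-temperature softmax cannot reproduce. Under minibatch sampling they act as label noise and push the parameters *toward* the target. The pooled score also has an exponentially small variance, and reducing it pushes the parameters *away* from the target. For trajectories that reach the curve, we find where the forces balance. At the balance point, unless the noise is very weak, the effective number of instances that the softmax averages over in a negative bag equals the batch size divided by the step size, to exponential order.

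*Related work.—* The model, its phases and the curve of fixed points are from [4], which builds on the REM analysis of dense associative memory in [6]. EM iterations for a related model are studied in [5]. The exponent $J$ below also governs the finite-size corrections to the REM free energy [7]; see [8] for the fluctuations.

Noise-induced drift along a manifold of minima was analyzed by Katzenberger [9], and for stochastic gradient descent (SGD) in [10–12]. Our slow coordinate adapts the Lyapunov-equation construction of Li, Wang and Arora [12]. The breaking of conservation laws by SGD is the subject of [13,14]. The role of $\eta/B$ as a temperature, and the competition between an entropic force and a sloping valley, are discussed in [15,16]. The limit theorems of [9,12] concern a fixed loss with an exactly flat valley. Here the valley changes with $d$, develops a corner, and has an exponentially small slope. Computing that slope and following SGD for exponentially long times are the main new steps.

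*Data generating process.—* Fix $\alpha>0$ and $q\in(0,1)$. Let $n=\lceil e^{\alpha d}\rceil$ and $a=\sqrt{2\alpha}$. A negative bag consists of $n$ independent ${\rm Normal}(0,I_d)$ instances $x_i$. In a positive bag, which occurs with probability $q$, one instance is replaced by $r\sqrt d\,b_*$, where $b_*$ is a unit vector. We assume the identifiability condition $r>a$. In the notation of [4], $r=\rho_{\rm true}$ and $a=\lambda^\star$.

For a learned unit vector $b$, put $y_i=\langle x_i,b\rangle/\sqrt d$ and $y_i^*=\langle x_i,b_*\rangle/\sqrt d$. The normalized label and pooled score are

$$
W=r\max_i y_i^*,\qquad s=\sum_i\sigma_iy_i,\qquad \sigma_i=\frac{e^{\lambda d y_i}}{\sum_je^{\lambda dy_j}}. \tag{1}
$$

The loss of a bag is $(W-\rho s)^2$, and $\bar L$ is its expectation. We write $u=\langle b,b_*\rangle=\cos\omega$ and $\xi=(\lambda,\rho,\omega)$.

*Training.—* A step averages the loss gradient on $\mathbb R^2\times S^{d-1}$ over a batch, subtracts $\eta$ times this average from $(\lambda,\rho,b)$, and renormalizes $b$. This normalization gives the flow $\dot u=-(1-u^2)\partial_u\bar L$ used in [4].

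With $\phi(\lambda)=\alpha/\lambda+\lambda/2$, the HR phase is the region $0<\lambda<a$, $\rho>0$, $\phi(\lambda)/r<u<1$. There the limiting dynamics is the Euclidean gradient flow in $\xi$ of

$$
L_\infty=q(\rho ru-r^2)^2+(1-q)(\rho\lambda-ar)^2 .
$$

Its fixed points form the curve

$$
\lambda=au,\qquad \rho=r/u,\qquad u_e:=\sqrt{\frac{a}{2r-a}}<u<1. \tag{2}
$$

We call a start *admissible* if $b_0$ is independent of the data, $\xi_0$ does not depend on $d$, and the limiting trajectory stays in HR and converges to a point of (2). All $\xi_0$ in some neighborhood of (2) qualify.

The overlap $u^\circ$ of the endpoint is fixed by a conservation law. The gradient of

$$
Q=\rho^2-\lambda^2+\ln(1-u^2) \tag{3}
$$

is $(-2\lambda,2\rho,2\cot\omega)$, which is orthogonal to the gradients of both $\rho u$ and $\rho\lambda$. Hence $Q$ is conserved. On (2) it equals the strictly decreasing function $\mathcal Q(u)=r^2/u^2-a^2u^2+\ln(1-u^2)$, so $u^\circ=\mathcal Q^{-1}(Q(\xi_0))$. The limiting flow thus remembers its start forever. At finite $d$ it need not, which raises the question:

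> Which point of the curve of fixed points does training eventually select?

*Recovery by noise.—* First take a fixed dataset of $\ell$ bags, as in the simulations of [4]. Suppose that $q\ell\ge1$ of them are positive and $(1-q)\ell\ge2$ are negative. Let $\bar W$ be the mean negative label, and put $\hat v=\ell^{-1}\sum_{j\ {\rm negative}}(W_j-\bar W)^2$. Then $d^2\hat v$ converges in law to an almost surely positive limit.

**Theorem 1.** *Fix $\ell$, an admissible start, and $\epsilon,\tau_0>0$. There are $c,\eta_0>0$ such that, for each fixed $\eta\in(0,\eta_0)$ and all large $d$, each of the following holds with probability at least $1-\epsilon$.*

*(a) Under full-batch descent, $|u_k-u^\circ|\le\epsilon$ for $d\le k\le e^{cd}$.*

*(b) If each step uses one bag, drawn independently and uniformly from the dataset, then $|u_k-U(\eta^2\hat vk)|\le\epsilon$ for $d\le k\le\tau_0/(\eta^2\hat v)$, where*

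$$
\frac{dU}{d\tau}=\frac{2U(1-U^2)(r^2-a^2U^4)}{(1-U^2)(r^2+a^2U^4)+U^4},\qquad U(0)=u^\circ. \tag{4}
$$

The solution of (4) tends to $1$ exponentially, at rate $4(r^2-2\alpha)$. So $O(d^2)$ single-bag steps reach any prescribed overlap below one, and three bags are enough.

*The selected temperature.—* Now let each step use $B$ fresh bags, and put $T=\eta/B$. Three ingredients determine the outcome.

First, the valley of the loss continues past the end of (2). It turns a corner and runs along the retrieval transition, where the planted instance carries only part of the softmax weight. The limiting valley is

$$
\rho=\frac{ar}{\lambda},\qquad u=u_\Gamma(\lambda):=\max\Big\{\frac\lambda a,\frac{\phi(\lambda)}r\Big\},\qquad \lambda_c:=r-\sqrt{r^2-a^2}<\lambda<a. \tag{5}
$$

Second, the variance of $s$ gives a force of size $e^{-dJ}$ toward smaller $\lambda$, where

$$
J(\lambda)=\begin{cases}\alpha-\lambda^2,&\lambda\le a/\sqrt3,\\[2pt] (a^2-\lambda^2)^2/(8\lambda^2),&\lambda\ge a/\sqrt3.\end{cases} \tag{6}
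$$

This function decreases from $\alpha$ to $0$ on $(0,a)$. The solution of $J(\lambda)=\alpha\theta$ is $\lambda=a\,u_{\rm eq}(\theta)$, with

$$
u_{\rm eq}(\theta)=\begin{cases}\sqrt{1+\theta}-\sqrt\theta,&0<\theta\le1/3,\\[2pt] \sqrt{(1-\theta)/2},&1/3\le\theta<1.\end{cases} \tag{7}
$$

Third, two forces act toward larger $\lambda$. Gradient noise gives one of size $T$, up to powers of $d$. The covariance of $s$ with the label gives one of size $e^{-dI}$, where $I=(a-\lambda u)^2/2$.

Along (5), the equation $I=J$ has a unique root $\lambda_\infty$, and this root lies on the retrieval transition (Lemma 4). Define

$$
\theta_e=\frac{J(au_e)}\alpha<\theta_\infty=\frac{J(\lambda_\infty)}\alpha,\qquad \bar\theta=\min\{\theta,\theta_\infty\},\qquad \lambda_\theta=a\,u_{\rm eq}(\bar\theta).
$$

**Theorem 2.** *Fix an admissible start and $\theta\in(0,\infty)$. There is a constant $C_0$ with the following property. Suppose $\eta\le d^{-C_0}$ and $\eta/B=n^{-\theta+o(1)}$. Then for all $\epsilon>0$ and $A<\infty$, with probability tending to one,*

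$$
|\lambda_k-\lambda_\theta|+|\rho_k-ar/\lambda_\theta|+|u_k-u_\Gamma(\lambda_\theta)|\le\epsilon\quad\text{whenever}\quad n^{\bar\theta+\epsilon}\le\eta k\le n^A .
$$

*For the gradient flow of $\bar L$ and large $d$, the same bound holds with $\theta=\infty$ at all times $t\ge n^{\theta_\infty+\epsilon}$.*

| Noise exponent | $\lambda$ | $u$ | Location |
|---|---|---|---|
| $0<\theta<\theta_e$ | $a\,u_{\rm eq}(\theta)$ | $u_{\rm eq}(\theta)$ | inside HR |
| $\theta_e\le\theta<\theta_\infty$ | $a\,u_{\rm eq}(\theta)$ | $\phi(\lambda)/r$ | retrieval transition |
| $\theta\ge\theta_\infty$, or gradient flow | $\lambda_\infty$ | $\phi(\lambda_\infty)/r$ | retrieval transition |

TABLE I. The regimes of Theorem 2. In the first row the overlap does not depend on $\alpha$, $r$, $q$ or the admissible start.

The replica overlap $\mathbb E\sum_i\sigma_i^2$ of a negative bag is $e^{-dJ+o(d)}$ (Lemma 2). For $\theta\le\theta_\infty$, the selected temperature is therefore the one at which

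$$
\mathbb E\sum_i\sigma_i^2=(\eta/B)^{1+o(1)}. \tag{8}
$$

For the parameters of [4], $\alpha=0.05$ and $r=1.2$, the formulas give $\theta_e\approx0.70$, $\theta_\infty\approx0.72$ and $u_\Gamma(\lambda_\infty)\approx0.40$. For large $d$, population gradient flow started on (2) with overlap $0.99$ thus ends with overlap close to $0.40$.

*Discussion.—* The HR fixed points of the limiting flow describe an intermediate stage of training, after which the noise level decides what is learned. Inside HR, exponentially larger batches give a strictly worse direction. Without noise, the dynamics tunes itself to the retrieval transition, although the loss tends to zero at $u=1$, $\rho=r$, $\lambda\to\infty$.

The change of form in (7) occurs at $\lambda=a/\sqrt3$. Beyond this value, the variance of $s$ is dominated by rare bags in which one background instance holds a finite fraction of the weight. This threshold differs from both the freezing point $a$ and the central limit threshold $a/2$.

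Our results are asymptotic, and we have not tested by simulation how large $d$ must be. They do not cover starts outside HR, and Theorem 1(b) does not describe the dynamics at the freezing point itself.

---

# Supplemental Material

## S1. Background

Constants $c,C>0$ do not depend on $d$ and may change from line to line. Estimates hold for large $d$, uniformly on compact subsets of $\{0<\lambda<a,\ \rho>0,\ 0<u<1\}$. The signs $\pm$ refer to the bag type, with $q_+=q$ and $q_-=1-q$. We use the following standard facts.

**Extremes** [17]. On a negative bag, $\mathbb E^-W\to ar$. After centering, $dW$ converges in law to $r/a$ times a Gumbel variable. This gives the limit of $d^2\hat v$ and, by Fatou's lemma, ${\rm Var}^-W\ge cd^{-2}$. By independence, $\mathbb P(\max_i y_i^*<a-\epsilon)\le\exp(-e^{cd})$ for fixed $\epsilon>0$. On a positive bag, a union bound gives $W=r^2$ with probability at least $1-e^{-cd}$.

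**Sums** [18,19]. For independent centered variables and $1\le p\le2$, we have $\mathbb E|\sum X_i|^p\le2\sum\mathbb E|X_i|^p$. For $p\ge2$, the mean of $B$ centered i.i.d. variables has $L^p$ norm at most $C_pB^{-1/2}\|X_1\|_p$.

**Resampling** [19,20]. Let $X$ have independent coordinates. If $f^{(i)}$ does not depend on $X_i$, the Efron–Stein inequality states that ${\rm Var} f\le\sum_i\mathbb E(f-f^{(i)})^2$. Let $X^{i}$ and $X^{[i]}$ be obtained by replacing coordinate $i$, or coordinates $1,\dots,i$, with those of an independent copy. Telescoping and exchangeability give

$$
{\rm Cov}(W,f)=\tfrac12\sum_i\mathbb E\big[(W(X)-W(X^i))(f(X^{[i-1]})-f(X^{[i]}))\big]. \tag{S1}
$$

**Interpolation.** On a fixed ball, the Landau–Kolmogorov inequality reads $\|f\|_{C^j}\le C\|f\|_\infty^{1-j/m}\|f\|_{C^m}^{j/m}$. Suppose that $|f|\le e^{-dE(\xi)+o(d)}$ with $E$ continuous, and that each derivative of $f$ is bounded by a power of $d$. Taking $m$ large and the ball small shows that each derivative of $f$ is also at most $e^{-dE(\xi)+o(d)}$.

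**Martingales** [21]. If a martingale $\mathcal M$ starts at zero and has increments bounded by $1/\kappa$, then $\exp(\kappa\mathcal M-\kappa^2\langle\mathcal M\rangle)$ is a supermartingale. Hence

$$
\mathbb P\big(\exists k:\ \mathcal M_k\ge\kappa\langle\mathcal M\rangle_k+\kappa^{-1/2}\big)\le e^{-\sqrt\kappa}. \tag{S2}
$$

## S2. Loss asymptotics

### A. Self-averaging

Let $\zeta_i=e^{\lambda d(y_i-\phi)}$, and let $Z$ be the sum of the $\zeta_i$ over the background instances. Put

$$
h=\lambda(ru-\phi),\quad \sigma=\frac1{1+e^{-dh}},\quad \chi=ru-\lambda,\qquad m_-=\lambda,\quad m_+=\lambda+\sigma\chi .
$$

Let $\bar\sigma=1-\sigma$ on positive bags and $\bar\sigma=1$ on negative bags. Since $s=d^{-1}\partial_\lambda\ln\sum_ie^{\lambda dy_i}$,

$$
s=m_\pm+d^{-1}\partial_\lambda\ln\big(1+\bar\sigma(Z-1)\big). \tag{S3}
$$

**Lemma 1.** *Fix $j\ge0$ and $p\ge1$. The derivatives of $s$ in $(\lambda,b)$ of order $j$ are at most $(d+\max_i|x_i|)^C$. Moreover,*

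$$
\|\nabla^j(s-m_\pm)\|_p\le e^{-cd},\qquad \|Z^{-1}-1\|_p\le e^{-cd}.
$$

*The same holds after one background instance is removed.*

*Proof.* The first claim follows by differentiating (1), because $0\le\sigma_i\le1$ and $\sum_i\sigma_i=1$.

We have $\mathbb E\zeta_i=e^{-\alpha d}$ for all $(\lambda,b)$. For $p_0>1$ close to one,

$$
n\mathbb E\zeta_i^{p_0}\le2e^{-(p_0-1)(\alpha-p_0\lambda^2/2)d}\le e^{-cd}.
$$

Each derivative of $\zeta_i$ is bounded by $\zeta_i$ times a polynomial in $d$ and $|x_i|$, so it satisfies the same bound. Apply the first inequality for sums to each of the polynomially many components. Outside an event of probability $e^{-cd}$, it shows that $Z-1$ and its derivatives up to order $j+1$ are at most $e^{-cd}$. We bound $\nabla^j(s-m_\pm)$ by (S3) off this event, and by the first claim and Cauchy–Schwarz on it.

Finally, $e^{-x}\le1-x+x^{p_0}$ for $x\ge0$ gives

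$$
\mathbb P(Z<1/2)\le\exp\big(t/2-t\,\mathbb EZ+t^{p_0}e^{-cd}\big).
$$

With $t=e^{cd/2}$ this is doubly exponentially small. Also $\mathbb EZ^{-p}\le\mathbb E\zeta_i^{-p}\le e^{Cd}$. So each moment of $Z^{-1}$ is bounded, and the concentration of $Z$ gives the last estimate. ∎

### B. Variance and covariance

The loss splits exactly as

$$
\bar L=\tfrac12|\Delta|^2+R+{\rm const},
$$

where $\Delta=(\Delta_-,\Delta_+)$ and

$$
\Delta_\pm=\sqrt{2q_\pm}\;\mathbb E^\pm(\rho s-W),\qquad R=\sum_\pm q_\pm\big[\rho^2{\rm Var}^\pm s-2\rho\,{\rm Cov}^\pm(W,s)\big].
$$

For one background instance, let $\tilde{\mathbb E}$ denote expectation tilted by $e^{\alpha d}\zeta$. The tilt moves the mean of $(y,y^*)$ to $(\lambda,\lambda u)$ and leaves its covariance unchanged. Put $\Psi=n\mathbb E[\zeta\min(\zeta,1)]$. The probability measure $\nu$ obtained by weighting the law of $y$ with $\zeta\min(\zeta,1)$ has density proportional to

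$$
\exp\big(-d\,[\tfrac12(y-\lambda)^2+\lambda(\phi-y)_+]\big). \tag{S4}
$$

The bracket is minimized at $y_J=\min(2\lambda,\phi)>\lambda$, and its minimum is the function $J$ of (6). By Laplace's method, $\Psi=e^{-dJ+o(d)}$, and $\nu$ concentrates exponentially at $y_J$ and has bounded moments.

Let $K=\min(I,J)$, and define

$$
F(y)=(y-m_\pm)\frac{\bar\sigma\zeta}{1+\bar\sigma\zeta},\qquad V_\pm=n\mathbb EF^2,\qquad \Pi(z)=\mathbb P^-\Big(y_1^*+z>\max_{i\ge2}y_i^*\Big).
$$

**Lemma 2.** *We have $\mathbb E^-\sum_i\sigma_i^2=e^{-dJ+o(d)}$, and*

$$
R=\rho^2\sum_\pm q_\pm V_\pm-\frac{2q_-\rho ru}{d}\,\Pi(\lambda u)+O(e^{-d(K+c)}). \tag{S5}
$$

*The gradient of the error is also $O(e^{-d(K+c)})$. The first two derivatives of $R$ are at most $e^{-dK+o(d)}$.*

*Proof.* **Variance.** A superscript $(i)$ denotes removal of background instance $i$. Then

$$
s-s^{(i)}=(y_i-s^{(i)})\frac{\bar\sigma\zeta_i}{D+\bar\sigma\zeta_i},\qquad D=1+\bar\sigma(Z^{(i)}-1).
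$$

Here $D$ lies between $1$ and $Z^{(i)}$, and $|\frac x{D+x}-\frac x{1+x}|\le\min(x,1)|D^{-1}-1|$ for $x\ge0$. Lemma 1 therefore gives

$$
|s-s^{(i)}-F(y_i)|\le(1+|y_i|)\min(\zeta_i,1)\,\varepsilon_i, \tag{S6}
$$

where $\varepsilon_i$ depends only on the other instances and $\|\varepsilon_i\|_p\le e^{-cd}$.

By Efron–Stein, ${\rm Var}(s-\sum_iF(y_i))\le e^{-cd}\Psi$. Both $|\mathbb EF|$ and $\mathbb EF^2$ are $O(1/n)$, so ${\rm Var}\sum_iF(y_i)=V_\pm+O(1/n)$. Since $V_\pm\le C\Psi$ and $J<\alpha$, we obtain ${\rm Var}^\pm s=V_\pm+O(e^{-d(J+c)})$.

On a negative bag $\sigma_i=\zeta_i/(Z^{(i)}+\zeta_i)$. Hence the replica overlap is comparable to $n\mathbb E\min(\zeta,1)^2$. This has exponent $J$ because $y_J\le\phi$.

**Covariance, main term.** On a negative bag let $Y=d^{-1}\partial_\lambda Z=\sum_i(y_i-\lambda)\zeta_i$, which has mean zero. Tilting one instance gives

$$
\mathbb E[WZ]=ne^{-\alpha d}\,r\,\mathbb E\max(y_1^*+\lambda u,y_2^*,\dots,y_n^*).
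$$

Differentiating in $\lambda$ yields ${\rm Cov}(W,Y)=ne^{-\alpha d}\,ru\,\Pi(\lambda u)/d$, and $ne^{-\alpha d}=1+O(e^{-\alpha d})$.

The maximum in the definition of $\Pi$ converges to $a$ and has a doubly exponential lower tail. So $\Pi(z)=e^{-d(a-z)^2/2+o(d)}$ for $0<z<a$. As the Gaussian measure of a translate of a convex set, $\Pi$ is log-concave [22]. Derivatives of convergent concave functions converge, so, locally uniformly,

$$
d^{-1}\Pi'(z)/\Pi(z)\to a-z. \tag{S7}
$$

**Covariance, remainder.** Apply (S1) to $f=s-Y$. By (S6),

$$
|f-f^{(i)}|\le C(1+|y_i|)\,\zeta_i\,\big(\varepsilon_i+\min(\zeta_i,1)\big).
$$

Removing instance $i$ changes $W$ by at most $r(y_i^*-a+\epsilon)_+$, unless all the other $y_j^*$ are below $a-\epsilon$. That event contributes a doubly exponentially small amount, by Cauchy–Schwarz. In (S1), the two factors involve either the same copy of instance $i$ or independent copies. Up to the negligible event, these two cases bound $|{\rm Cov}(W,f)|$ by

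$$
C\,\tilde{\mathbb E}\big[(y^*-a+\epsilon)_+(1+|y|)(e^{-cd}+\min(\zeta,1))\big]+C\,\mathbb E(y^*-a+\epsilon)_+ ,
$$

with $c$ independent of $\epsilon$. As $\epsilon\to0$, the decay exponents of the three terms tend to $I+c$, $K^*$ and $\alpha>I$, where

$$
K^*=\min_y\Big[\frac{(y-\lambda)^2}2+\frac{(a-uy)_+^2}{2(1-u^2)}+\lambda(\phi-y)_+\Big].
$$

The sum of the first two terms in this bracket has minimum $I$, attained only at $y_I=\lambda+u(a-\lambda u)$. If $y_I<\phi$, then $K^*>I$. If $y_I\ge\phi$, then

$$
J\le\tfrac12(\phi-\lambda)^2\le u^2I<I\le K^*.
$$

In both cases $K^*>K$. Compactness makes the gap uniform, and we fix $\epsilon$ small.

On a positive bag, apply (S1) to $f=s$, using $|s-s^{(i)}|\le C(1+|y_i|)\zeta_i(1+\varepsilon_i)$. Now $W$ changes by at most $r(y_i^*-r)_+$. The resulting exponents are $(r-\lambda u)^2/2$ and $r^2/2$, and both exceed $I$. This proves (S5).

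Every derivative of $R$, $V_\pm$ and $\Pi$ is bounded by a power of $d$, so interpolation gives the remaining claims. ∎

## S3. The valley

Fix a compact interval $[\lambda_1,\lambda_2]\subset(\lambda_c,a)$. Let $N_\pm=\nabla\Delta_\pm$, let $N$ be the $3\times2$ matrix $(N_-,N_+)$, and let $G=N^\top N$. A prime now denotes differentiation in $\lambda$ along the valley, and $I$ and $K$ are evaluated on (5).

**Lemma 3.** *There is a curve $\gamma(\lambda)$, $\lambda\in[\lambda_1,\lambda_2]$, on which $\Delta=0$ and which converges uniformly to (5). It satisfies $1\le|\gamma'|\le C$, and its higher derivatives are bounded by powers of $d$. Along it, $G\succeq c$ and*

$$
R'=R_1-R_2+O(e^{-d(K+c)}),\qquad R_1=e^{-dJ+o(d)},\quad R_2=e^{-dI+o(d)}, \tag{S8}
$$

$$
\Omega:=-\langle N_-,N_-'\rangle-\frac{\langle N_-,N_+\rangle}{{\rm tr}\,G}\big(\langle N_-,N_+'\rangle-\langle N_-',N_+\rangle\big)\ge c. \tag{S9}
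$$

*Proof.* **Shape.** At first, replace $\mathbb E^\pm s$ by $m_\pm$ in $\Delta$. Put $\mu=\mathbb E^+W/\mathbb E^-W-1$, which tends to $r/a-1>0$. The equations $\Delta=0$ become $\rho=\mathbb E^-W/\lambda$ and $\sigma\chi=\mu\lambda$.

With $P=\lambda^2e^{-dh}$, the second equation says $\chi=\mu(\lambda+P/\lambda)$. Since $h=\lambda\chi+\lambda^2/2-\alpha$, it is equivalent to

$$
d^{-1}\ln(\lambda^2/P)=\mu P+(\mu+\tfrac12)\lambda^2-\alpha .
$$

This has a unique root $P>0$, and $\mu P-(\alpha-(\mu+\frac12)\lambda^2)_+\to0$ uniformly. Substitution in $ru=\lambda+\chi$ gives (5). Differentiation gives

$$
P'=-\frac{(2\mu+1)\lambda d-2/\lambda}{\mu d+1/P}\in[-C,0).
$$

So $\sigma=\lambda^2/(\lambda^2+P)$ is increasing and bounded below, and $\sigma'$, $\chi'$, $u'$ are bounded. Also $h'>0$, so $r(\lambda u)'=h'+\lambda\ge\lambda$.

**Sign of $\Omega$.** On this curve,

$$
N_-=\sqrt{2q_-}\,(\rho,\lambda,0),\qquad N_+=\sqrt{2q_+}\,\big(\rho\,\partial_\lambda m_+,\ (1+\mu)\lambda,\ -\rho\sin\omega\;\partial_um_+\big).
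$$

Since $\partial_um_+\ge r\sigma\ge c$, the Jacobian of $\Delta$ in $(\rho,\omega)$ has a bounded inverse. In particular $G\succeq c$. Next,

$$
\partial_\lambda m_+=1-\sigma+d\sigma(1-\sigma)\chi^2=1-\sigma+d\mu^2P
$$

is positive and decreasing along the curve. Therefore $\langle N_-,N_+\rangle>0$, and

$$
\langle N_-,N_+'\rangle-\langle N_-',N_+\rangle=2\sqrt{q_+q_-}\,\rho^2(\partial_\lambda m_+)'<0 .
$$

As $\rho'=-\rho/\lambda$, it follows that $\Omega\ge2q_-(\rho^2-\lambda^2)/\lambda\ge c$.

**Slope.** Let $R_1$ and $-R_2$ be the derivatives of the two main terms of (S5). The estimate of $R_2$ follows from (S7) and $c\le(\lambda u)'\le C$.

For $R_1$, put $w=\bar\sigma\zeta/(1+\bar\sigma\zeta)$. We have $(\ln\zeta)'=d(y-\lambda)$ and $w^2/\bar\sigma\le\zeta\min(\zeta,1)$. Since $\bar\sigma'$ and $m_\pm'$ are bounded,

$$
V_\pm'=2dn\,\mathbb E\big[(y-\lambda)(y-m_\pm)^2w^2(1-w)\big]+O(\Psi).
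$$

The integrand is negative only for $y<\lambda$, a set of exponentially small $\nu$-measure. Hence $-C\Psi\le V_\pm'\le Cd\Psi$.

By (S4), $\nu([\phi-1/d,\phi])$ is at least $c/d$ times the density at $\phi$, while $\nu((\phi,\infty))$ is at most $C/d$ times that density. So $\nu(y\le\phi)\ge c$. On a negative bag, $y\le\phi$ implies $w^2(1-w)\ge\zeta^2/8$. Together with concentration at $y_J>\lambda$, this gives $V_-'\ge cd\Psi$. Differentiating the factor $\rho^2$ contributes only $O(\Psi)$, so $R_1$ is comparable to $d\Psi$.

**The exact curve.** By Lemma 1, restoring $\mathbb E^\pm s$ changes $\Delta$ by at most $e^{-cd}$ in each $C^j$ norm. The inverse Jacobian is bounded, and all derivatives are polynomially bounded. The implicit function theorem thus gives an exact zero curve within $e^{-cd}$ of the one above in each $C^j$ norm. This changes $G$ and $\Omega$ by $O(e^{-cd})$. By the last claim of Lemma 2, it changes $R'$ by $O(e^{-d(K+c)})$. ∎

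**Lemma 4.** *There is $\lambda_\infty\in(\lambda_c,au_e)$ such that, along (5), $J>I$ for $\lambda<\lambda_\infty$ and $J<I$ for $\lambda>\lambda_\infty$.*

*Proof.* For $\lambda\ge au_e$ we have $\lambda=au$ and $I/\alpha=(1-u^2)^2$. The ratio $J/\alpha$ is $1-2u^2$ when $u^2\le1/3$, and $(1-u^2)^2/(4u^2)$ otherwise. In both cases $J<I$.

For $\lambda\le au_e$, we have $\sqrt{2I}=a-(a^2+\lambda^2)/(2r)$, with derivative $-\lambda/r$. By (6), the derivative of $\sqrt{2J}$ is below $-\lambda/a$. So $\sqrt{2J}-\sqrt{2I}$ is strictly decreasing. At $\lambda_c$ we have $u=1$ and $\sqrt{2I}=a-\lambda$. Both branches of (6) give $\sqrt{2J}>a-\lambda$, so the difference changes sign exactly once. ∎

## S4. Training on a fixed dataset

We prove Theorem 1. Choose a compact $\mathcal K\subset{\rm HR}$ whose interior contains the limiting trajectory and the arc of (2) with $u^\circ\le u\le U(\tau_0)$. We stop the iteration when $\xi_k$ leaves $\mathcal K$. On $\mathcal K$, $m_+=ru+O(e^{-cd})$, and the same holds for derivatives.

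### A. Reuse of the bags

Let $\mathcal K_0$ be the set of parameters with $\xi\in\mathcal K$ and with $b$ on the meridian from $b_*$ through $b_0$. This set is three-dimensional and independent of the data. Take a net of $\mathcal K_0$ with mesh $\epsilon_d=e^{-c'd}$ and $O(\epsilon_d^{-3})$ points.

Consider the error $s-\lambda$ on negative bags and $s-ru$ on positive bags. For $c'$ small, Lemma 1 and a union bound give the following with probability tending to one. For all $\ell$ bags, the error and its first two derivatives are at most $\epsilon_d^2$ on the net, and its third derivatives are at most $d^C$ throughout. By Taylor's theorem, the error and its gradient are at most $d^C\epsilon_d^2$ within distance $\epsilon_d$ of $\mathcal K_0$.

In that neighborhood, each bag's loss gradient agrees up to $d^C\epsilon_d^2$ with the gradient of $(\rho ru-r^2)^2$ or of $(\rho\lambda-W_j)^2$. These idealized gradients preserve the meridian. So the iterate stays in the neighborhood for $\epsilon_d^{-1/2}$ steps, unless it is stopped earlier. The sum of the errors over these steps is exponentially small, and we suppress them below.

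Condition on the data, and let $L_0$ be $L_\infty$ with $ar$ replaced by $\bar W=ar+o(1)$. The gradients of $\rho u$ and $\rho\lambda$ are linearly independent on $\mathcal K$, so

$$
cL_0\le|\nabla L_0|^2\le CL_0. \tag{S10}
$$

Fix a small $\epsilon'>0$, and a time $t_0$ at which the limiting trajectory has $L_\infty<\epsilon'^2/2$. By Doob's and Gronwall's inequalities, both algorithms follow that trajectory for $\lceil t_0/\eta\rceil<d$ steps, with error $O(\sqrt\eta)+o(1)$ in probability. For small $\eta$ we may thus assume $L_0\le\epsilon'^2$ at that step.

### B. Full batch

By (S10), $\sqrt{L_0}$ contracts by a factor $1-c\eta$ at each step, and each step has length at most $C\eta\sqrt{L_0}$. The remaining displacement up to step $\epsilon_d^{-1/2}$ is therefore $O(\epsilon')+o(1)$. This proves (a).

### C. Single bags

Write $\delta f=f(\xi_{k+1})-f(\xi_k)$, and let $\mathbb E_k$ be expectation given the past. The sampled gradient $g$ has mean $\nabla L_0$ and satisfies $|g|^2\le C(L_0+\hat v)$. Taylor expansion and (S10) give

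$$
\mathbb E_k\,\delta L_0\le-c\eta L_0+C\eta^2\hat v,
$$

$$
\mathbb E_k\,\delta(L_0^2)\le-c\eta L_0^2+C\eta^2\hat vL_0+C\eta^4\hat v^2\le C\eta^3\hat v^2 .
$$

Let $k_*=\tau_0/(\eta^2\hat v)$. Summing the first bound gives $\mathbb E\sum_{k<k_*}L_0(\xi_k)\le C/\eta$. By the second, $L_0^2+C\eta^3\hat v^2(k_*-k)$ is a nonnegative supermartingale. Since $\hat v^2k_*\to0$, the bound $L_0\le\epsilon'$ persists from step $\lceil t_0/\eta\rceil$ to step $k_*$ with probability at least $1-\epsilon'^2-o(1)$.

Now consider $Q$. A step on a positive bag changes it by $O(\eta^2L_0)$, because the first-order term vanishes. A step on the negative bag $j$ leaves $u$ fixed and gives

$$
\delta Q=-4\eta^2(\rho\lambda-W_j)^2(\rho^2-\lambda^2).
$$

Here $(\rho\lambda-W_j)^2=(W_j-\bar W)^2+O(L_0+\sqrt{\hat vL_0})$. By Cauchy–Schwarz, the expected sum of the error terms up to $k_*$ is $O(\sqrt\eta)$. Replacing the main term by its conditional mean leaves a martingale of variance $O(k_*\eta^4\hat v^2)=o(1)$. Thus, uniformly in $k\le k_*$ and in probability,

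$$
Q(\xi_k)=Q(\xi_0)-4\eta^2\hat v\sum_{i<k}(\rho_i^2-\lambda_i^2)+O(\sqrt\eta)+o(1).
$$

The first $\lceil t_0/\eta\rceil$ terms of the sum contribute $o(1)$. After them, $L_0\le\epsilon'$ gives $(\lambda,\rho)=(au,r/u)+O(\sqrt{\epsilon'})+o(1)$. Gronwall's inequality now compares $u_k$ with the solution of

$$
\mathcal Q'(U)\,\frac{dU}{d\tau}=-4\Big(\frac{r^2}{U^2}-a^2U^2\Big),
$$

which is (4). That solution stays in the interior of $\mathcal K$, so the iteration is not stopped. Taking first $\epsilon'$ and then $\eta$ small proves (b). ∎

## S5. Training on fresh batches

We prove Theorem 2. Choose $[\lambda_1,\lambda_2]\subset(\lambda_c,a)$ with $au^\circ$ and $\lambda_\theta$ in its interior.

### A. A slow coordinate

By Lemma 3, $\gamma$ has a tubular neighborhood of radius $d^{-C}$. In it, write $\xi=\gamma(\hat\lambda)+z$ with $z\perp\gamma'(\hat\lambda)$. Then $|z|\le C|\Delta|$, and

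$$
z=NG^{-1}\Delta+O(d^C|\Delta|^2),\qquad \nabla\hat\lambda=\frac{\gamma'}{|\gamma'|^2-\langle z,\gamma''\rangle}.
$$

Also $\langle\gamma',N_\pm(\xi)\rangle=\langle N_\pm',z\rangle+O(d^C|z|^2)$. It follows that

$$
\langle\nabla\hat\lambda,\nabla\tfrac12|\Delta|^2\rangle=\Delta^\top M\Delta+O(d^C|\Delta|^3),\qquad M=\frac{N'^\top NG^{-1}}{|\gamma'|^2}.
$$

Let $S(\hat\lambda)$ be the symmetric solution of $GS+SG=(M+M^\top)/2$, and set $\Lambda=\hat\lambda-\Delta^\top S\Delta$. The quadratic terms cancel, leaving

$$
\langle\nabla\Lambda,\nabla\tfrac12|\Delta|^2\rangle=O(d^C|\Delta|^3). \tag{S11}
$$

We also need the second derivative of $\Lambda$ in the direction $N_-$. With $e_1=(1,0)^\top$, direct multiplication shows that

$$
X=\frac{G}{2\,{\rm tr}\,G}\begin{pmatrix}{\rm tr}\,G&G_{12}\\-G_{12}&0\end{pmatrix}
$$

is symmetric and solves $GX+XG=Ge_1e_1^\top G$. Since $\hat\lambda$ is constant on normal planes, on $\gamma$ we have

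$$
\nabla^2\Lambda(N_-,N_-)=-2e_1^\top GSGe_1=-2\,{\rm tr}(MX)=\frac{\Omega}{|\gamma'|^2}. \tag{S12}
$$

### B. One step

Let $g$ be the batch gradient, with mean $\bar g=\nabla\bar L$. By Lemma 1, the gradient of one bag's loss is $2(\rho\,\mathbb E^\pm s-W)\nabla(\rho\,\mathbb E^\pm s)$, up to $e^{-cd}$ in $L^p$. This includes the components transverse to the meridian. Hence

$$
B\,{\rm Cov}(g)=vN_-N_-^\top+O(d^C|\Delta|^2+e^{-cd}),\qquad v=2\,{\rm Var}^-W\in[cd^{-2},C]. \tag{S13}
$$

Moreover $\|g-\bar g\|_p\le d^CB^{-1/2}$ for each $p$. Since $\eta B^{-1/2}\le\sqrt T$, the event $\eta|g-\bar g|>T^{1/4}$ has probability smaller than every exponential in $d$. On this event, replace $g$ by $\bar g$. There are at most $n^A/T\le e^{Cd}$ steps, so the trajectory is unchanged with probability tending to one. The changes to the moments below are negligible.

Let $\mathcal T$ be the part of the tubular neighborhood where $|\Delta|\le d^{-C_2}$. Let $\mathcal R=e^{-dK(\hat\lambda)+o(d)}$ bound $\nabla R$ and $\nabla^2R$ on the normal disc at $\hat\lambda$. A renormalized step moves $b$ along a geodesic by the arctangent of the step length. So, for $f=\Lambda$ or $f=|\Delta|^2$,

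$$
\delta f=-\eta\langle\nabla f,g\rangle+\tfrac12\eta^2\nabla^2f(g,g)+O(d^C\eta^3|g|^3).
$$

Along meridians, this Hessian agrees with the Euclidean one in $\xi$. Define the drift

$$
\mathcal D(\hat\lambda)=\frac{Tv\Omega/2-R'}{|\gamma'|^2}. \tag{S14}
$$

For $C_0$ and $C_2$ large, (S11)–(S13) give in $\mathcal T$

$$
\big|\eta^{-1}\mathbb E_k\delta\Lambda-\mathcal D\big|\le d^C\Big[(\eta+|\Delta|)|\Delta|^2+|\Delta|(\mathcal R+T)+\mathcal R^2+(\eta+e^{-cd})T\Big],
$$

$$
\eta^{-1}\mathbb E_k\delta|\Delta|^2\le-c|\Delta|^2+d^C(\mathcal R^2+T).
$$

The exponent $C$ here does not depend on $C_0$ or $C_2$. Set $C_1=C+4$ and

$$
\Phi_\pm=\pm\Lambda+d^{-C_1}|\Delta|^2,
$$

and take $C_0,C_2>C+C_1+1$. The contraction of $|\Delta|^2$ absorbs the first error term. By Young's inequality it also absorbs the second, at a cost of a power of $d$ times $\mathcal R^2+T^2$. We obtain

$$
\eta^{-1}\mathbb E_k\delta\Phi_\pm\le\pm\mathcal D-cd^{-C_1}|\Delta|^2+d^{-3}T+d^C\mathcal R^2. \tag{S15}
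$$

### C. Exponentially many steps

For $f=\Phi_+$, $\Phi_-$ and $|\Delta|^2$, we have $\langle\nabla f,N_-\rangle=O(d^C|\Delta|)$. By (S13), the conditional variance of $\delta f$ is therefore at most $\eta Td^C(|\Delta|^2+e^{-cd})$. The nonlinear part of the step adds only $d^C\eta^4(|\bar g|^2/B+B^{-2})$, which satisfies the same bound. The martingale increments are at most $d^CT^{1/4}$.

Apply (S2) with $\kappa=e^{c'd}$ and $c'$ small, and take a union bound over the starting step. The term $\kappa\langle\mathcal M\rangle$ is absorbed into the drift bounds. So, with probability tending to one, for all $j<k\le n^A/\eta$ up to the exit from $\mathcal T$,

$$
|\Delta_k|^2-|\Delta_j|^2\le\kappa^{-1/2}+\eta\sum_{i=j}^{k-1}\big(-c|\Delta_i|^2+e^{-cd}\big), \tag{S16}
$$

$$
\Phi_\pm(\xi_k)-\Phi_\pm(\xi_j)\le\kappa^{-1/2}+\eta\sum_{i=j}^{k-1}\big(\pm\mathcal D(\hat\lambda_i)+2d^{-3}T+d^C\mathcal R(\hat\lambda_i)^2\big). \tag{S17}
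$$

By (S16), an iterate that starts with $|\Delta|\le d^{-C_2}/2$ never reaches $|\Delta|=d^{-C_2}$.

### D. Entering the tube

On compact subsets of HR, $\nabla\bar L$ is within $e^{-cd}$ of $\nabla L_0$, where $L_0$ is now defined with $\mathbb E^-W$ in place of $\bar W$. The noiseless iteration for $L_0$ follows the admissible trajectory for any fixed time. After that, (S10) makes $L_0$ decay exponentially, with remaining displacement $O(\sqrt{L_0})$. By time $\eta k=O(\ln d)$, it therefore has $|\Delta|\le d^{-C_2}/4$ and $\hat\lambda=au^\circ+o(1)$.

The bias and variance that SGD adds per unit time are exponentially small. The Gronwall factor over time $O(\ln d)$ is polynomial. So, with probability tending to one, SGD reaches $\mathcal T$ at that time, with $|\Delta|\le d^{-C_2}/2$ and $\hat\lambda=au^\circ+o(1)$.

### E. Selection

In $\mathcal T$ we have $\Phi_\pm=\pm\hat\lambda+o(1)$, and each step has length $o(1)$. Both $d^C\mathcal R^2$ and the error in (S8) are at most $e^{-cd}(R_1+R_2)$. Fix a small $\epsilon'>0$.

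*Above the selected point.* Suppose $\hat\lambda\ge\lambda_\theta+\epsilon'$. Since $\lambda_\theta\ge\lambda_\infty$ and $J$ is decreasing, Lemma 4 gives $J\le\min(I,\alpha\bar\theta)-c$. So $R_1$ is exponentially larger than both $R_2$ and $T$. The summand of (S17) for $\Phi_+$ is then at most $-n^{-\bar\theta}$.

*Below the selected point.* Suppose $\hat\lambda\le\lambda_\theta-\epsilon'$. If $\theta\le\theta_\infty$, then $J\ge\alpha\theta+c$. If $\theta>\theta_\infty$, then $J\ge I+c$. In either case $R_1\le e^{-cd}(T+R_2)$. By (S9) and (S13), the summand for $\Phi_-$ is at most $-c(d^{-2}T+R_2)$.

The iteration can start below $\lambda_\theta$ only if $\theta<\theta_\infty$, because $au^\circ>\lambda_\infty$. In that case $d^{-2}T=n^{-\bar\theta+o(1)}$. From either side, then, (S17) brings $\hat\lambda$ within $\epsilon'$ of $\lambda_\theta$ by time $n^{\bar\theta+o(1)}$, without leaving $[\lambda_1,\lambda_2]$. Applying (S17) from the beginning of each later excursion shows that $|\hat\lambda-\lambda_\theta|\le2\epsilon'$ up to time $n^A$. Since $\xi_k=\gamma(\hat\lambda_k)+o(1)$ and $\gamma$ converges uniformly to (5), this proves the claim for SGD.

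For gradient flow, the same drift inequalities hold in continuous time with $\eta=T=0$. There is no martingale and no union bound, so they hold at all times. This completes the proof of Theorem 2. ∎
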